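# The Convexity of γ-Iteration from the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

The γ-iteration for the 2-block general distance problem is considered. Chu and Doyle showed that the Hankel norm computed at each step, and its square, are continuous, decreasing and convex in γ. Their argument uses the perturbation theory of generalized eigenvalue problems. Here the theorem is derived in a few lines from the triangle inequality, for arbitrary $L_\infty$ data. If the Hankel operator is nonzero, the proof also shows that the reciprocal of the Hankel norm is concave. The companion bounds of Chu and Doyle are proved with non-strict inequalities. Their strict form is false in general, and the cases of equality are determined for compact Hankel operators.

**Notation**

$L_2,\ L_\infty$ $(H_2,\ H_\infty)$ ≜ Lebesgue (Hardy) spaces of vector or matrix functions on the unit circle.

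$\mathbf P_{H_2},\ \mathbf P_{H_2^\perp}$ ≜ orthogonal projections in $L_2$.

$\mathbf H_G v \triangleq \mathbf P_{H_2^\perp}Gv$ and $\mathbf T_G v\triangleq \mathbf P_{H_2}Gv$, for $G\in L_\infty$, $v\in H_2$.

$\bar\sigma(\cdot)$ ≜ largest singular value.

For self-adjoint operators, $A\le B$ means $\langle Av,v\rangle\le\langle Bv,v\rangle$ for all $v$. The results carry over to the half-plane by the usual change of variable.

## 1. Introduction

Let $R_1,R_2\in L_\infty$ have the same number of columns. The 2-block general distance problem (GDP) asks for

$$\gamma_o=\min_{Q\in H_\infty}\left\|\begin{bmatrix}R_1-Q\\ R_2\end{bmatrix}\right\|_\infty .$$

Put $\beta=\|R_2\|_\infty$. The γ-iteration tests a guess $\gamma>\beta$ by computing the largest eigenvalue $\lambda_{\max}(\gamma)$ of

$$\mathbf H_{R_1}^*\mathbf H_{R_1}v=\lambda\,(\gamma^2I-\mathbf T_{R_2^*R_2})\,v \tag{GEP}$$

and comparing $\sigma_{\max}(\gamma)=\lambda_{\max}(\gamma)^{1/2}$ with 1.

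The main theorem of Chu and Doyle on this iteration [6, Theorem 4.1] states that $\lambda_{\max}$ and $\sigma_{\max}$ are continuous, monotonically decreasing and convex. A companion result [6, Theorem 4.2] compares $\sigma_{\max}$ with multiples of $(\gamma^2-\beta^2)^{-1/2}$. The proofs are omitted from [6] because of their length, and the reader is referred to the thesis [5]; see also the journal version [7]. The comparison made here is with the method outlined in [6]. It treats (GEP) as a perturbed eigenvalue problem and selects analytic branches of eigenvalues and eigenvectors through the points where eigenvalues meet.

The proof in this paper scales the first block instead. The function

$$N(\tau)=\left\|\begin{bmatrix}\tau\mathbf H_{R_1}\\ R_2\end{bmatrix}\right\|$$

is the norm of an affine function of $\tau$, so it is convex. We observe that $1/\sigma_{\max}$ is its inverse function on $(\beta,\infty)$, and is therefore concave. The theorem follows from this without eigenvectors, derivatives, or any discussion of multiplicity.

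Several ingredients are familiar. The description of a largest generalized eigenvalue by an operator inequality is standard [2], although for a general pencil it gives only quasiconvexity. Obtaining a convex trade-off curve from a convex feasible set is a theme of Boyd and Barratt [1]. Scaling selected rows of the cost is used as a search device in [4]. Related work includes Helton's eigenvalue formulation of broadband matching [10], the fast 2-block iteration of [3], and the convexity results of Li and Chang for Riccati solutions [11]. The contribution here is the identification of $1/\sigma_{\max}$ with the inverse of $N$, and the resulting proof, which we have not found in the literature.

Section 2 recalls the operator formula for $\gamma_o$, with a short proof by a known construction. It serves only to connect the iteration with $\gamma_o$, and **the proof of the main theorem does not use it**. Section 3 rewrites the test of the γ-iteration as a norm inequality. Section 4 proves the main theorem and the companion bounds. Section 5 gives examples.

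## 2. The Optimal Norm

The following formula is due to Feintuch and Francis [8] and Chu [5], and is Theorem 2.3 of [6]. The 4-block case takes no extra work, so we treat it directly. The proof is the central lifting construction of commutant lifting theory [9], written out for this problem. No novelty is claimed for it.

Let $R=\begin{bmatrix}R_{11}&R_{12}\\R_{21}&R_{22}\end{bmatrix}\in L_\infty$ and $X=H_2\oplus L_2$. Define

$$\Gamma x=\begin{bmatrix}\mathbf P_{H_2^\perp}&0\\0&I\end{bmatrix}Rx,\qquad x\in X .$$

**Theorem 2.1** ([5,8])

$$\min_{Q\in H_\infty}\left\|R-\begin{bmatrix}Q&0\\0&0\end{bmatrix}\right\|_\infty=\|\Gamma\| .$$

*Proof.* Subtracting $Q$ from $R_{11}$ leaves $\Gamma$ unchanged, so no $Q$ gives a norm below $\rho=\|\Gamma\|$.

Let $\Delta=(\rho^2I-\Gamma^*\Gamma)^{1/2}$, and let $Ex\in\mathbb C^p$ be the coefficient of $z^{-1}$ in the first component of $\Gamma x$. Then $z\Gamma x=\Gamma zx+(Ex,0)$, and this sum is orthogonal. Hence

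$$\|\Delta zx\|^2=\|\Delta x\|^2+\|Ex\|^2 .$$

Thus $\Delta zx\mapsto(\Delta x,Ex)$ is a well-defined isometry. Extend it by continuity, and by zero on the orthogonal complement of its domain, to a contraction $y\mapsto(Ay,Cy)$ from $X$ to $X\oplus\mathbb C^p$. Put

$$Fx=\sum_{n\ge0}z^n\,CA^n\Delta x,\qquad Wx=\Gamma x+(Fx,0).$$

Summing $\|CA^ny\|^2\le\|A^ny\|^2-\|A^{n+1}y\|^2$ shows that $Fx\in H_2$ and $\|Fx\|\le\|\Delta x\|$. Therefore $\|W\|\le\rho$. Also $Fzx=Ex+zFx$, so $Wzx=zWx$.

The rule $z^{-n}x\mapsto z^{-n}Wx$ extends $W$, by density, to an operator on $L_2\oplus L_2$ which commutes with $z$ and has norm at most $\rho$. Such an operator is multiplication by some $\Phi\in L_\infty$ with $\|\Phi\|_\infty\le\rho$. By construction, $R-\Phi$ maps $H_2\oplus L_2$ into $H_2\oplus0$. Testing on constant vectors in the first summand, and on $z^{-n}$ times constant vectors in the second, gives $R-\Phi=\operatorname{diag}(Q,0)$ with $Q\in H_\infty$. ∎

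## 3. γ-Iteration as a Norm Inequality

We return to the 2-block problem and write $\mathbf H=\mathbf H_{R_1}$, $\mathbf T=\mathbf T_{R_2^*R_2}$. Since $\langle\mathbf Tv,v\rangle=\|R_2v\|^2$, we have $0\le\mathbf T\le\beta^2I$. Hence $B=\gamma^2I-\mathbf T$ is positive and invertible for $\gamma>\beta$.

The substitution $u=B^{1/2}v$ turns (GEP) into the ordinary eigenvalue problem for the positive semi-definite operator

$$S=B^{-1/2}\,\mathbf H^*\mathbf H\,B^{-1/2}.$$

We take $\lambda_{\max}(\gamma)$ to be the largest point of the spectrum of $S$. This is the largest eigenvalue of (GEP) when $\mathbf H$ is compact, in particular when $R_1$ is rational, and it makes sense for all data.

For $\tau\ge0$, the inequality $\tau^2\lambda_{\max}(\gamma)\le1$ means $\tau^2S\le I$, that is, $\tau^2\mathbf H^*\mathbf H\le B$. Consequently

$$\tau\,\sigma_{\max}(\gamma)\le1
\iff \tau^2\|\mathbf Hv\|^2+\|R_2v\|^2\le\gamma^2\|v\|^2\ \ (v\in H_2)
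\iff N(\tau)\le\gamma, \tag{3.1}$$

where $N(\tau)$ is the norm of the operator $v\mapsto(\tau\mathbf Hv,\,R_2v)$ from $H_2$ to $H_2^\perp\oplus L_2$.

**Remarks**

(i) Let $M$ be a spectral factor, so that $M,M^{-1}\in H_\infty$ and $M^*M=\gamma^2I-R_2^*R_2$. The middle condition of (3.1) reads $\tau\|\mathbf Hv\|\le\|Mv\|$. Putting $u=Mv$ gives $\sigma_{\max}(\gamma)=\|\mathbf H_{R_1M^{-1}}\|$. Thus $\sigma_{\max}$ is the Hankel norm of [6], whether or not $\mathbf H$ is compact.

(ii) Theorem 2.1 with the second block column absent gives $\gamma_o=N(1)$. Hence, for $\gamma>\beta$,

$$\sigma_{\max}(\gamma)\le1\iff\gamma_o\le\gamma. \tag{3.2}$$

## 4. Convexity and Bounds

If $\mathbf H=0$, then $\lambda_{\max}$ and $\sigma_{\max}$ vanish identically, and so are continuous, nonincreasing and convex. The next theorem covers all other data.

**Theorem 4.1**

Assume $\mathbf H\ne0$. Then, on $(\beta,\infty)$,

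(i) $g=1/\sigma_{\max}$ is concave, continuous and strictly increasing;

(ii) $\sigma_{\max}$ and $\lambda_{\max}$ are continuous, strictly decreasing and strictly convex.

*Proof.* Since $\mathbf H\neq0$, $g$ is finite and positive. By (3.1), for $\tau\ge0$,

$$\tau\le g(\gamma)\iff N(\tau)\le\gamma .$$

Let $\gamma=(1-t)\gamma_1+t\gamma_2$ with $0<t<1$, and put $\tau_i=g(\gamma_i)$. The triangle inequality gives

$$N\big((1-t)\tau_1+t\tau_2\big)\le(1-t)N(\tau_1)+tN(\tau_2)\le\gamma .$$

Hence $(1-t)\tau_1+t\tau_2\le g(\gamma)$. So $g$ is concave, and therefore continuous on the open interval.

For $k>1$ we have $N(k\tau)\le kN(\tau)$, because the right side scales both blocks by $k$ and the left side only one. Taking $\tau=g(\gamma)$ gives $g(k\gamma)\ge kg(\gamma)>g(\gamma)$. This proves (i).

For $p>0$, the function $x^{-p}$ is continuous, strictly decreasing and strictly convex on $(0,\infty)$. Thus $g^{-p}$ is continuous and strictly decreasing, and for $\gamma_1\ne\gamma_2$,

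$$g(\gamma)^{-p}\le\big((1-t)\tau_1+t\tau_2\big)^{-p}<(1-t)\,g(\gamma_1)^{-p}+t\,g(\gamma_2)^{-p}.$$

The cases $p=1$ and $p=2$ give (ii). ∎

This completes the proof of [6, Theorem 4.1]. We turn to the companion bounds. For $\gamma,\bar\gamma>\beta$, define

$$c(\gamma)=(\gamma^2-\beta^2)\,\lambda_{\max}(\gamma),\qquad
\sigma_u(\bar\gamma,\gamma)=\left(\frac{c(\bar\gamma)}{\gamma^2-\beta^2}\right)^{1/2}.$$

Comparing $\sigma_{\max}(\gamma)$ with $\sigma_u(\bar\gamma,\gamma)$ is the same as comparing $c(\gamma)$ with $c(\bar\gamma)$. Theorem 4.2 of [6] asserts, in effect, that $c$ is strictly increasing. This needs a hypothesis, as Example (B) below shows. A corrected statement follows.

**Theorem 4.2**

(i) The function $c$ is nondecreasing. Equivalently, $\sigma_{\max}(\gamma)\le\sigma_u(\bar\gamma,\gamma)$ for $\gamma\le\bar\gamma$, and $\sigma_{\max}(\gamma)\ge\sigma_u(\bar\gamma,\gamma)$ for $\gamma\ge\bar\gamma$.

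(ii) Assume $\mathbf H$ is compact and nonzero, and let $\beta<\gamma_1<\gamma_2$. Then $c(\gamma_1)=c(\gamma_2)$ if and only if (GEP) at $\gamma_2$ has an eigenvector $v$ for $\lambda_{\max}(\gamma_2)$ with $\|R_2v\|=\beta\|v\|$.

(iii) Assume $\mathbf H$ is compact and nonzero, and $\bar\sigma(R_2(z))$ is not constant almost everywhere. Then the inequalities in (i) are strict for $\gamma\ne\bar\gamma$.

*Proof.* Put $D=\beta^2I-\mathbf T\ge0$ and

$$G_\gamma=\frac{\gamma^2I-\mathbf T}{\gamma^2-\beta^2}=I+\frac{D}{\gamma^2-\beta^2}.$$

(i) By Section 3, $c(\gamma)$ is the least $c\ge0$ with $\mathbf H^*\mathbf H\le c\,G_\gamma$. Since $G_\gamma$ is nonincreasing in $\gamma$, $c(\gamma)$ is nondecreasing.

(ii) Because $D\geq0$, the condition $\|R_2v\|=\beta\|v\|$ is equivalent to $Dv=0$. By compactness, there is $v\ne0$ with $\mathbf H^*\mathbf Hv=c(\gamma_1)G_{\gamma_1}v$. Then

$$c(\gamma_1)\langle G_{\gamma_1}v,v\rangle=\|\mathbf Hv\|^2\le c(\gamma_2)\langle G_{\gamma_2}v,v\rangle .$$

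If the positive numbers $c(\gamma_1)$ and $c(\gamma_2)$ are equal, this forces $Dv=0$. Hence $G_{\gamma_1}v=G_{\gamma_2}v$, and $v$ is the required eigenvector. Conversely, such an eigenvector satisfies $c(\gamma_2)\|v\|^2=\|\mathbf Hv\|^2\le c(\gamma_1)\|v\|^2$, and (i) gives equality.

(iii) Here $\bar\sigma(R_2(z))<\beta$ on a set of positive measure. A nonzero $v\in H_2$ is nonzero almost everywhere, so $\|R_2v\|<\beta\|v\|$. Now apply (ii). ∎

The concavity of $g$ also improves the bracket used to choose the next guess.

**Corollary 4.3**

Let $\beta<\gamma_l<\gamma_u$, and assume $s_l=\sigma_{\max}(\gamma_l)>1>s_u=\sigma_{\max}(\gamma_u)$. Then

$$\big(\beta^2+s_l^2(\gamma_l^2-\beta^2)\big)^{1/2}\ \le\ \gamma_o\ \le\ \gamma_l+s_u\,\frac{s_l-1}{s_l-s_u}\,(\gamma_u-\gamma_l).$$

*Proof.* By (3.2), $\gamma_l<\gamma_o$ and $\lambda_{\max}(\gamma_o)\le1$. Thus $c(\gamma_l)\le c(\gamma_o)\le\gamma_o^2-\beta^2$, which is the lower bound. The upper bound is the point at which the chord of $g$ over $[\gamma_l,\gamma_u]$ has height 1. At that point $g\ge1$ by concavity, and (3.2) applies. ∎

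**Remark**

The lower bound is that of [6]. The upper bound in [6] comes from the chord of $\sigma_{\max}$, and is the same expression without the leading factor $s_u<1$.

## 5. Examples

**(A) Concavity.** For the half-plane data $R_1=1/(s-1)$, $R_2=1/(s-a)$ with $a>0$, formula (6.3) of [6] gives

$$g(\gamma)=\frac{2}{1+a}\left(\gamma+\sqrt{a^2\gamma^2-1}\right),\qquad\gamma>1/a .$$

This is a linear function plus a concave branch of a hyperbola, in agreement with Theorem 4.1.

**(B) Equality in the bounds.** Take $R_1=z^{-1}$ and $R_2=1$. Then $\|\mathbf H\|=1$ and $\mathbf T=I$, so $\lambda_{\max}(\gamma)=1/(\gamma^2-1)$ and $c\equiv1$. Hence $\sigma_{\max}(\gamma)=\sigma_u(\bar\gamma,\gamma)$ for all $\gamma,\bar\gamma>1$. The strict inequalities printed in [6, Theorem 4.2] fail for these data.

**(C) The 4-block iteration.** Theorem 4.1, like its counterpart in [6], concerns the 2-block problem. This restriction is needed. For

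$$R=\begin{bmatrix}-\tfrac13z^{-1}&z^{-1}\\1&1\end{bmatrix},\qquad\gamma>\sqrt2,$$

the 4-block reduction of [6, Theorem 3.3] leads to the best approximation of

$$\frac{\gamma^2-1}{\gamma^2-2}\cdot\frac1\gamma\left(\frac1{\gamma^2-1}-\frac13\right)z^{-1}.$$

Its Hankel norm is $|4-\gamma^2|\big/\big(3\gamma(\gamma^2-2)\big)$. This vanishes at $\gamma=2$, is positive for $\gamma>2$, and tends to zero at infinity. It is therefore neither monotone nor convex.

## 6. Conclusions

The continuity, monotonicity and convexity in the 2-block γ-iteration all follow from the equivalence (3.1) and elementary properties of a norm. The argument needs no perturbation theory, spectral factorization or distance formula, and it does not assume that the data are rational. For a nonzero Hankel operator it also shows that $1/\sigma_{\max}$ is concave. Interpolating this reciprocal gives a smaller upper bound for $\gamma_o$ from the same two evaluations.

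## References

[1] S. Boyd and C. Barratt, *Linear Controller Design: Limits of Performance*, Prentice-Hall, 1991.

[2] S. Boyd, L. El Ghaoui, E. Feron and V. Balakrishnan, *Linear Matrix Inequalities in System and Control Theory*, SIAM, 1994.

[3] B.C. Chang, S.S. Banda and T.E. McQuade, "Fast iterative computation of optimal two-block $H^\infty$-norm", *IEEE Trans. on Auto. Control*, Vol. 34, (1989), pp. 738-743.

[4] R.Y. Chiang and M.G. Safonov, *Robust Control Toolbox User's Guide*, The MathWorks, entry `hinfopt`.

[5] C.C. Chu, *$H_\infty$-Optimization and Robust Multivariable Control*, Ph.D. Thesis, University of Minnesota, 1985.

[6] C.C. Chu and J.C. Doyle, "The general distance problem in $H_\infty$ synthesis", *Proc. 24th IEEE Conf. on Decision and Control*, Ft. Lauderdale, FL, 1985.

[7] C.C. Chu, J.C. Doyle and E.B. Lee, "The general distance problem in $H_\infty$ optimal control theory", *Int. J. Control*, Vol. 44, (1986), pp. 565-596.

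[8] A. Feintuch and B.A. Francis, "Uniformly optimal control of linear feedback systems", *Automatica*, Vol. 21, (1985), pp. 563-574.

[9] C. Foias, A.E. Frazho, I. Gohberg and M.A. Kaashoek, *Metric Constrained Interpolation, Commutant Lifting and Systems*, Birkhäuser, 1998.

[10] J.W. Helton, "Broadbanding: gain equalization directly from data", *IEEE Trans. on Circuits and Systems*, Vol. 28, (1981), pp. 1125-1137.

[11] X.P. Li and B.C. Chang, "On convexity of $H^\infty$ Riccati solutions", *Proc. 30th IEEE Conf. on Decision and Control*, Brighton, 1991, pp. 1927-1932.
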